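# Proximal-Perturbed Lagrangian Methods for Functional Constrained Optimization: Two Counterexamples and a Short Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moon, Kim, Chandra, Brinton and Hashemi (arXiv:2406.17107) propose two primal-dual algorithms for non-convex functional constrained optimization. Their main theorem states that, if the multipliers stay bounded, both algorithms find an $\epsilon$-KKT solution in $\widetilde{\mathcal O}(1/\epsilon^2)$ iterations. This theorem cannot be proved as stated, because it is false. We give (i) a one-dimensional convex problem on which the rate fails for every admissible choice of parameters, with $\exp(\Omega(\epsilon^{-2/3}))$ iterations needed under the recommended step sizes; (ii) a one-dimensional quadratic problem on which the accompanying asymptotic theorem fails; and (iii) a modified algorithm for which both conclusions hold, without the logarithm. The proof of (iii) consists of two telescoping sums and treats smooth and non-smooth constraints together. The modified algorithm is of a known exact-penalty type, and for smooth constraints it needs an inner loop of logarithmic length.

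## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}\ f(x)+r(x)\quad\text{s.t.}\quad g(x)\le 0, \tag{1}$$
in which $f$ is smooth, $r$ is proper, closed and convex, and neither $f$ nor $g:\mathbb R^n\to\mathbb R^m$ need be convex.

Moon et al. [1] study two methods for (1) with a fixed penalty parameter: PLADA for non-smooth $g$ and PPALA for smooth $g$. Assuming a compact domain and bounded multiplier iterates, they make two claims.

- **Asymptotic claim** [1, Theorems 16 and 27]. Every limit point of the iterates is a KKT point.
- **Rate claim** [1, Theorems 20 and 31]. After $\widetilde{\mathcal O}(1/\epsilon^2)$ iterations, a uniformly random iterate is an $\epsilon$-KKT solution in expectation.

The rate claim is their main theorem. An attempt to simplify its proof leads to the following question:

> *Do bounded multipliers force the constraint violation to vanish at the claimed rate?*

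For PLADA and PPALA they do not. Boundedness controls only a sum of *signed* residuals with *vanishing* weights. If the multiplier accumulates non-negative violations with a constant weight, the answer becomes yes, and the proof is short.

### 1.1 Related Work

**Lagrangian methods.** The algorithms of [1] belong to the proximal-perturbed family also studied in [2]. Lu [3] obtains complexity $\mathcal O(1/\epsilon^3)$ with a single loop under a regularity condition. Zhu and Li [4] reach $\mathcal O(1/\epsilon^2)$ prox-linear steps from a feasible start under local regularity and further structural conditions. We know of no earlier counterexample to the claims of [1].

**Exact penalty methods.** The repair is built from known ideas, and its $\mathcal O(1/\epsilon^2)$ rate is not new for methods of this type. Cartis, Gould and Toint [5] prove that rate for smooth problems when the penalty parameters stay bounded. The closest algorithm is Auslender's extended sequential quadratic method [6], in the form given by Bolte and Pauwels [7]. From that line of work we take the proximal weight, the merit function divided by the penalty, and the compactness argument that bounds the penalty.

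Raising the penalty in proportion to the norm of the violation comes from Gasimov's modified subgradient method; see [8]. Solving subproblems by cutting planes in the dual follows Xu [9]. Zuo, Lin, Liu and Xu [10] combine this with a smoothed exact penalty and obtain $\widetilde{\mathcal O}(1/\epsilon^2)$ total work under a local non-singularity condition.

### 1.2 Contributions

- We disprove the asymptotic claim and the rate claim for both algorithms (Theorems 7 and 9). Each example has one linear constraint and satisfies Slater's condition, LICQ and strict complementarity. We prove that its multipliers are bounded.
- We prove both conclusions for a modified algorithm under the corresponding bounded-multiplier assumption (Theorem 13). No constraint qualification or feasible start is required. Feasibility and complementarity decay as $\mathcal O(1/T)$ on average.
- We show that this assumption follows from a standard constraint qualification (Lemma 14), and that for smooth constraints $\widetilde{\mathcal O}(m^2/\epsilon^2)$ proximal maps of $r$ suffice in total (Corollary 16).

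### 1.3 Outline

Section 2 fixes definitions and assumptions. Section 3 gives the counterexamples and Section 4 the repair. All lemmas are proved in the appendices, and no lemma of [1] is used.

## 2 Preliminaries

Let $X=\operatorname{dom} r$, let $N_X$ be its normal cone, and put $F=f+r$. We write $[c]^+$ for the componentwise positive part, $\mathbb I$ for an indicator function, and $J_g$ for the $m\times n$ Jacobian. Define
$$Y=\{y\in\mathbb R^m_+:\|y\|\le1\},\qquad h(c)=\|[c]^+\|=\max_{y\in Y}\langle y,c\rangle,\qquad v(x)=h(g(x)).$$
The function $h$ is convex and $1$-Lipschitz, with $\partial h(c)=\{y\in Y:\langle y,c\rangle=h(c)\}$. For $y\ge0$ we set $\partial g(x)^\top y=\sum_j y_j\,\partial g_j(x)$, using limiting subdifferentials.

**Definition 1 ($\epsilon$-KKT solution, as in [1]).** The residuals of $(x,\nu)\in X\times\mathbb R^m_+$ are
$$S=\operatorname{dist}\big(0,\nabla f(x)+\partial r(x)+\partial g(x)^\top\nu\big),\qquad V=v(x),\qquad R=\sum_{j}|\nu_jg_j(x)|.$$
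The point $x$ is an *$\epsilon$-KKT solution* if some $\nu$ makes all three at most $\epsilon$, and a *KKT point* if some $\nu$ makes all three zero. A random pair is $\epsilon$-KKT *in expectation* if each residual has mean at most $\epsilon$.

**Assumption 2.** The set $X$ is compact, and $\nabla f$ is $L_f$-Lipschitz on $X$ for some $L_f>0$.

**Assumption 3.** One of the following holds.

- *Non-smooth case:* $g$ is locally Lipschitz near $X$.
- *Smooth case:* $g$ is $C^1$, and $J_g$ is $L_g$-Lipschitz on $X$ for some $L_g>0$.

**Assumption 4.** The multipliers $\{\lambda_k\}$ generated by the algorithm under study are bounded.

In [1] the non-smooth case is phrased through bounded subgradients, and the proofs then use Lipschitz continuity and the sum rule. We state the Lipschitz property directly. That paper also assumes that a KKT point exists. This holds in both counterexamples and is not needed for the repair.

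We use two standard facts from [11].

- **(F1)** Let $\varphi$ be $C^1$, let $G$ be locally Lipschitz, and let $\lambda>0$. If $x$ minimizes $\varphi+r+\lambda\,h\circ G$, then $0\in\nabla\varphi(x)+\partial r(x)+\lambda\,\partial G(x)^\top y$ for some $y\in\partial h(G(x))$ [11, 10.1, 10.9, 10.49].
- **(F2)** The subdifferential of a locally Lipschitz function is locally bounded and has closed graph [11, 8.7, 9.13]. The convex subdifferential $\partial r$ also has closed graph.

## 3 Counterexamples for PLADA and PPALA

### 3.1 Description of the Algorithms

Both algorithms use fixed parameters $\rho,\eta,\tau>0$ and a slack variable $u\ge0$. PLADA performs
$$x_{k+1}=\operatorname*{argmin}_x\Big\{\langle\nabla f(x_k),x\rangle+\langle\lambda_k,g(x)\rangle+r(x)+\tfrac1{2\eta}\|x-x_k\|^2\Big\},\qquad u_{k+1}=[u_k-\tau\lambda_k]^+.$$
PPALA performs
$$\begin{aligned}
x_{k+1}&=\operatorname{prox}_{\eta r}\Big(x_k-\eta\nabla f(x_k)-\eta J_g(x_k)^\top\big(\lambda_k+\rho(g(x_k)+u_k)\big)\Big),\\
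u_{k+1}&=\big[u_k-\tau\big(\lambda_k+\rho(g(x_{k+1})+u_k)\big)\big]^+.
\end{aligned}$$
Both then set
$$\mu_{k+1}=\mu_k+\sigma_k(\lambda_k-\mu_k),\qquad \lambda_{k+1}=\mu_{k+1}+\rho\big(g(x_{k+1})+u_{k+1}\big).$$
The variable $z_k$ of [1] affects no other update and is omitted. The initialization is unrestricted.

The dual step sizes are as follows.

- For PLADA, $\sigma_k=\min\{\sigma_0,\rho\delta_k/(1+\|\lambda_k-\mu_k\|^2)\}$ with $\delta_k=\kappa/(k+1)$, and we put $q=1$. The text of [1] divides this step by $\rho$, whereas its algorithm box does not. We cover both readings.
- For PPALA, $\sigma_k=\delta_k/(1+\|\lambda_k-\mu_k\|^2)$ with $\delta_k=1/(pk^q+1)$, $p>0$ and $2/3<q\le1$. The recommended value is $q=1$.

In every case there is a constant $C$, depending only on the parameters, such that
$$0<s_k:=\rho\sigma_k\le C(k+1)^{-q}. \tag{2}$$

We call parameters *admissible* if they meet the conditions in [1]. Both examples have $g(x)=x$. For this constraint, admissibility implies $\eta<1/(3\rho)$, which is the only restriction on $\eta$ or $\tau$ that we use. Conversely, $L_g$ can be taken arbitrarily small, so every $\eta<1/(L_f+4\rho)$ is allowed whatever the finite multiplier bound.

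Put $\theta=\rho$ for PLADA and $\theta=2\rho$ for PPALA. Then $\eta\theta<1$.

**Lemma 5 (Scalar Reduction).** *Let $n=m=1$, $g(x)=x$, $u_0=0$ and $\lambda_0=\mu_0+\rho x_0$. Consider*
$$x_{k+1}=\operatorname{prox}_{\eta r}\big(x_k-\eta(f'(x_k)+\mu_k+\theta x_k)\big),\qquad \mu_{k+1}=\mu_k+s_kx_k, \tag{3}$$
*with $s_k$ computed from $\lambda_k-\mu_k=\rho x_k$. Suppose its solution satisfies $\mu_k\ge\rho[-x_k]^++\rho[-x_{k+1}]^+$ for all $k$. Then this solution is the run of the algorithm, with $u_k=0$ and $\lambda_k=\mu_k+\rho x_k$.*

Both examples initialize $u_0$ and $\lambda_0$ in this way.

### 3.2 Failure of the Convergence Guarantees

In the first example the multiplier stays bounded because residuals of opposite signs cancel. Let $W=2+C(2+1/\eta)$ and $b=W+2\rho$, and take
$$f(x)=-\tfrac{1+\theta}{2}x^2-bx,\qquad r=\mathbb I_{[-1,1]},\qquad g(x)=x. \tag{4}$$
Here $L_f=1+\theta$ does not depend on $b$, so $\eta$ can be chosen before $b$.

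**Lemma 6 (Bounded Multipliers without Convergence).** *Run either algorithm on (4) from $x_0=1$, $\mu_0=b$. Then all iterates are bounded, and $x_k\not\to0$.*

**Theorem 7 (Failure of Convergence to a KKT Point).** *The asymptotic claim is false for both PLADA and PPALA.*

*Proof.* Since $b>1+\theta$, we have $f'<0$ on $[-1,1]$. Hence the only KKT point of (4) is $x=0$, with multiplier $b$. By Lemma 6, all assumptions of [1] hold and the iterates have a limit point with $\bar x\ne0$. ∎

The second example is one fixed convex problem:
$$f(x)=-x,\qquad r(x)=\tfrac34|x|^{4/3}+\mathbb I_{[-1,1]}(x),\qquad g(x)=x. \tag{5}$$
Its only KKT point is $x=0$, with multiplier $1$. Along the run below, the violation is comparable to the cube of the multiplier error, so the small dual steps correct that error very slowly.

**Lemma 8 (Slow Primal Feasibility).** *Fix any admissible parameters and any $a\in(0,\frac12]$ with $16a^2\le\eta$ and $32Ca^2\le1$. Run either algorithm on (5) from $x_0=a^3$, $\mu_0=1-a$. Then for all $k$ we have $0\le\lambda_k\le1+\rho$ and*
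$$x_k\ \ge\ \frac18\Big(a^{-2}+32C\sum_{i=1}^k i^{-q}\Big)^{-3/2}.$$

**Theorem 9 (Failure of the Non-asymptotic Rate).** *The run in Lemma 8 satisfies all assumptions of [1]. There is $c>0$ such that, for all small $\epsilon$, an iterate drawn from $x_0,\dots,x_T$ by any rule can be $\epsilon$-KKT in expectation only if*
$$T\ge\begin{cases}\exp(c\,\epsilon^{-2/3}),&q=1,\\[2pt] c\,\epsilon^{-2/(3(1-q))},&2/3<q<1.\end{cases}$$
*Hence the rate claim is false for both algorithms and for every admissible choice of parameters.*

*Proof.* The functions $f$ and $g$ are linear, $X$ is compact, a KKT point exists, and the multipliers are bounded by Lemma 8. The residual $V$ at $x_k$ equals $x_k$, whatever multiplier is paired with it. So $\mathbb E V\le\epsilon$ requires
$$a^{-2}+32C\sum_{i=1}^T i^{-q}\ge(8\epsilon)^{-2/3}.$$
The sum is at most $1+\log T$ for $q=1$, and at most $T^{1-q}/(1-q)$ otherwise. This gives the two bounds. Finally, $2/(3(1-q))>2$ when $2/3<q<1$. ∎

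The nonzero initial multiplier is inessential. Taking $f(x)=-ax$ and $\mu_0=0$ produces the same primal iterates.

**Remark 10 (The gaps in [1]).** The proof of [1, Lemma 18] attributes the estimate
$$\frac1T\sum_{k<T}\|\lambda_{k+1}-\mu_{k+1}\|^2=\widetilde{\mathcal O}(1/T)$$
to [1, Lemma 13], which contains no rate. The smooth case, [1, Lemma 24], relies on the same argument. In Lemma 8 with $q=1$, this average is $\Omega((\log T)^{-3})$. In addition, the proof of [1, Lemma 13] takes the convergence of $\{x_k\}$ and $\{u_k\}$ for granted. Its conclusion $\lambda_k-\mu_k\to0$ fails in Lemma 6.

## 4 A Repair for Non-smooth and Smooth Constraints

### 4.1 An Exact-Penalty Lagrangian

The examples suggest two changes to PLADA. To prevent cancellation, replace $g(x)\le0$ by the equivalent scalar constraint $v(x)\le0$. To prevent slow accumulation, take $\sigma_k=1$.

With $u_0=0$ and $\lambda_0>0$, the slack then stays zero and $\mu_{k+1}=\lambda_k$. What remains is proximal descent and dual ascent on $F(x)+\lambda v(x)$, with a scalar multiplier $\lambda$. When $g$ is smooth we also linearize it, which makes the subproblem strongly convex.

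### 4.2 Description of Algorithm

Define a model $G_k$ of $g$ and a constant $L$ by
$$(G_k(x),\,L)=\begin{cases}\big(g(x),\ 0\big)&\text{in the non-smooth case},\\ \big(g(x_k)+J_g(x_k)(x-x_k),\ L_g\big)&\text{in the smooth case}.\end{cases}$$
Put $L_k=L_f+L\lambda_k$ and
$$Q_k(x)=\langle\nabla f(x_k),x-x_k\rangle+r(x)+\lambda_kh(G_k(x))+L_k\|x-x_k\|^2.$$

> **Algorithm 1.**
>
> **Input:** $x_0\in X$, $\lambda_0>0$, $\rho>0$.
>
> For $k=0,1,\dots$:
> 1. Choose $x_{k+1}\in\operatorname{argmin}Q_k$, or an approximate minimizer in the sense of (6)–(8) below.
> 2. Set $\lambda_{k+1}=\lambda_k+\rho\,h(G_k(x_{k+1}))$.

Write $d_k=x_{k+1}-x_k$ and $c_k=G_k(x_{k+1})$. Fix tolerances $\gamma_k\ge0$ with $\sum_k\gamma_k<\infty$. We accept $x_{k+1}$ if, for some $y_k\in Y$,
$$Q_k(x_{k+1})\le Q_k(x_k)+\lambda_k\gamma_k, \tag{6}$$
$$0\in\nabla f(x_k)+\partial r(x_{k+1})+\lambda_k\,\partial G_k(x_{k+1})^\top y_k+2L_kd_k, \tag{7}$$
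$$h(c_k)-\langle y_k,c_k\rangle\le\gamma_k. \tag{8}$$
An exact minimizer exists by compactness, and by (F1) it satisfies these conditions with $\gamma_k=0$. Positive tolerances are needed only for Lemma 15 and Corollary 16.

The multiplier estimate for (1) is $\nu_k=\lambda_ky_k\ge0$. Let $S_k,V_k,R_k$ be the residuals of $(x_{k+1},\nu_k)$.

### 4.3 Convergence Guarantees

Assumptions 2 and 3 are in force throughout this subsection. Put $F_*=\min_XF$ and
$$\Delta=v(x_0)+\frac{F(x_0)-F_*}{\lambda_0}+\sum_k\gamma_k.$$

**Lemma 11 (Descent).** *The iterates of Algorithm 1 satisfy* $\displaystyle\sum_{k\ge0}\frac{L_k}{2\lambda_k}\|d_k\|^2\le\Delta$.

**Lemma 12 (Stationarity, Feasibility and Complementary Slackness).** *For every $k$,*
$$S_k\le3L_k\|d_k\|,\qquad V_k\le h(c_k)+\tfrac L2\|d_k\|^2,\qquad R_k\le\lambda_k\big(h(c_k)+\gamma_k+\tfrac L2\|d_k\|^2\big).$$

**Theorem 13 (Convergence and Non-asymptotic Rate).** *Suppose Algorithm 1 satisfies Assumption 4, say $\lambda_k\le B$. Then every limit point of $\{x_k\}$ is a KKT point. For $k$ uniform on $\{0,\dots,T-1\}$,*
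$$\mathbb ES_k\le\sqrt{\frac{18B(L_f+LB)\Delta}{T}},\qquad \mathbb EV_k\le\frac{B/\rho+\Delta}{T},\qquad \mathbb ER_k\le\frac{B(B/\rho+2\Delta)}{T}.$$
*Thus $\mathcal O(1/\epsilon^2)$ iterations give an $\epsilon$-KKT solution in expectation.*

*Proof.* The multiplier update telescopes to $\sum_kh(c_k)\le B/\rho$. Since $L\le L_k/\lambda_k$, Lemma 11 gives $\sum_k\frac L2\|d_k\|^2\le\Delta$. Also
$$9L_k^2\|d_k\|^2=18\lambda_kL_k\cdot\frac{L_k}{2\lambda_k}\|d_k\|^2.$$
Summing the bounds of Lemma 12 therefore yields
$$\sum_kS_k^2\le18B(L_f+LB)\Delta,\qquad\sum_kV_k\le B/\rho+\Delta,\qquad\sum_kR_k\le B(B/\rho+2\Delta).$$
Dividing by $T$, and applying Jensen's inequality to the first sum, proves the rates.

All three residuals also tend to zero. Given a limit point, pass to a subsequence on which $x_{k+1}$ tends to it and on which $\nu_k$ and the subgradients of the $g_j$ realizing $S_k$ converge. Since $S_k\to0$, the corresponding subgradients of $r$ converge too. By (F2), the limit satisfies the KKT conditions. ∎

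Assumption 4 depends on the algorithm, so we check that it is reasonable for Algorithm 1. The *extended Mangasarian–Fromovitz constraint qualification* (EMFCQ) holds at $x\in X$ if there is no nonzero $y\ge0$ such that
$$y_j=0\ \text{ whenever }g_j(x)<0,\qquad 0\in\partial g(x)^\top y+N_X(x). \tag{9}$$

**Lemma 14 (Bounded Multipliers).** *Algorithm 1 satisfies Assumption 4 under any one of the following conditions:*

- *(a) the estimates $\{\nu_k\}$ are bounded;*
- *(b) EMFCQ holds at every limit point of $\{x_k\}$;*
- *(c) each $g_j$ is convex and $g(\hat x)<0$ for some $\hat x\in X$.*

By (a), it does not matter whether Assumption 4 is imposed on $\lambda_k$ or on $\nu_k$. By (c), Theorem 13 applies to both counterexamples from every starting point.

In the non-smooth case, Algorithm 1 needs an oracle for a possibly non-convex subproblem, as PLADA does. In the smooth case, values and proximal maps of $r$ suffice.

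**Lemma 15 (Cost of a Step).** *In the smooth case, let $\gamma_k=(k+1)^{-2}$. A pair $(x_{k+1},y_k)$ satisfying (6)–(8) can be found with one evaluation of $(\nabla f,g,J_g)$ and $\mathcal O(m^2\log(m(k+2)))$ evaluations of $r$ and its proximal map.*

**Corollary 16.** *In the smooth case, under Assumption 4, Algorithm 1 finds an $\epsilon$-KKT solution in expectation with $\mathcal O(1/\epsilon^2)$ gradient evaluations and $\widetilde{\mathcal O}(m^2/\epsilon^2)$ proximal maps.*

*Proof.* Sum the cost in Lemma 15 over the iterations in Theorem 13. ∎

## 5 Conclusions

Bounded multipliers guarantee neither KKT limit points nor an $\widetilde{\mathcal O}(1/\epsilon^2)$ rate for PLADA and PPALA. Both conclusions hold, with a short proof, once the multiplier accumulates non-negative violations with a constant weight.

The repair gives less than [1] announced in two respects. Its multiplier is an exact-penalty weight, so Assumption 4 becomes a bounded-penalty assumption, which [1] sought to avoid. For smooth constraints it also uses an inner loop, whereas PPALA uses one proximal map per iteration. We do not settle whether another method can attain the rate without these two concessions.

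## Appendix A. Proofs for the Counterexamples

### A.1 Proof of Scalar Reduction (Lemma 5)

Suppose $u_k=0$ and $\lambda_k=\mu_k+\rho x_k$. Substituting into either algorithm gives (3). The hypothesis implies both $\lambda_k\ge0$ and $\lambda_k+\rho x_{k+1}\ge0$. So either slack update returns $u_{k+1}=0$, and then $\lambda_{k+1}=\mu_{k+1}+\rho x_{k+1}$. The claim follows by induction. ∎

### A.2 Proof of Bounded Multipliers without Convergence (Lemma 6)

Put $w_k=\mu_k-b$, and let $\Pi$ be the projection onto $[-1,1]$. Recursion (3) becomes
$$x_{k+1}=\Pi\big(x_k+\eta(x_k-w_k)\big),\qquad w_{k+1}=w_k+s_kx_k,\qquad(x_0,w_0)=(1,0).$$

*Boundedness.* Consider a maximal block of consecutive indices on which $w_k\ge2$. At its first index, $w_k\le2+C$. Within the block, $x_{k+1}\le\max\{-1,x_k-\eta\}$, so $x_k$ is positive for at most $1+1/\eta$ of its indices. Only those indices increase $w_k$, each by at most $C$. Hence $w_k\le W$ for all $k$.

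The symmetric argument gives $w_k\ge-W$. Thus $2\rho\le\mu_k\le b+W$, Lemma 5 applies, and all iterates are bounded.

*Non-convergence.* If $(x_{k+1},w_{k+1})=(0,0)$, then $w_k=-s_kx_k$ and $(1+\eta+\eta s_k)x_k=0$, so $(x_k,w_k)=(0,0)$. The orbit therefore never reaches the origin.

Suppose $x_k\to0$. For large $k$ the projection is inactive, so $\eta w_k=(1+\eta)x_k-x_{k+1}\to0$. The nonzero vectors $p_k=(x_k-w_k,\,w_k)$ then tend to zero. However, $s_k\le\eta$ for large $k$ by (2), and then
$$\langle p_k,\,p_{k+1}-p_k\rangle=(\eta-s_k)(x_k-w_k)^2+s_kw_k^2\ge0.$$
So $\|p_k\|$ is eventually positive and non-decreasing, a contradiction. ∎

### A.3 Proof of Slow Primal Feasibility (Lemma 8)

Put $e_k=1-\mu_k$ in (3). We show by induction that
$$0<e_k\le a,\qquad \tfrac12e_k\le x_k^{1/3}\le2e_k. \tag{10}$$
This holds for $k=0$. Assume it for $k$, and let $t>0$ solve
$$t^3+\eta t=(1-\eta\theta)x_k+\eta e_k. \tag{11}$$
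Since $x_k\le8a^2e_k\le\eta e_k/2$, we have $t\le\frac32e_k<1$. Thus $t^3$ lies inside $[-1,1]$, and (11) is the optimality condition of the proximal step. Hence $x_{k+1}=t^3$.

Moreover $t^2\le\frac94a^2\le\eta$, so $2\eta t\ge t^3+\eta t\ge\eta e_k$. Altogether,
$$\tfrac12e_k\le t\le\tfrac32e_k.$$
The multiplier update reads $e_{k+1}=(1-\omega_k)e_k$, where
$$0<\omega_k:=s_kx_k/e_k\le8s_ke_k^2\le8Ca^2\le\tfrac14.$$
So $\frac34e_k\le e_{k+1}\le e_k$, and (10) follows for $k+1$.

By (10), $0<x_k\le1$ and $0<\mu_k<1$. Therefore Lemma 5 applies and $0\le\lambda_k\le1+\rho$.

Finally, convexity gives $(1-\omega)^{-2}\le1+4\omega$ on $[0,\frac14]$. Hence
$$e_{k+1}^{-2}\le(1+4\omega_k)\,e_k^{-2}\le e_k^{-2}+32s_k.$$
Sum this inequality, apply (2), and use $x_k\ge e_k^3/8$. ∎

## Appendix B. Proofs for Algorithm 1

Since $X$ is convex, Assumptions 2 and 3 give, in both cases,
$$f(x_{k+1})\le f(x_k)+\langle\nabla f(x_k),d_k\rangle+\tfrac{L_f}2\|d_k\|^2,\qquad\|g(x_{k+1})-c_k\|\le\tfrac L2\|d_k\|^2. \tag{12}$$

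### B.1 Proof of Descent (Lemma 11)

By (12) and then (6),
$$\begin{aligned}
F(x_{k+1})+\lambda_kv(x_{k+1})+\tfrac{L_k}2\|d_k\|^2&\le f(x_k)+Q_k(x_{k+1})\\
&\le F(x_k)+\lambda_kv(x_k)+\lambda_k\gamma_k.
\end{aligned}$$
Let $\Psi_k=v(x_k)+(F(x_k)-F_*)/\lambda_k\ge0$. Subtract $F_*$, divide by $\lambda_k$, and use $\lambda_{k+1}\ge\lambda_k$ to obtain
$$\Psi_{k+1}+\frac{L_k}{2\lambda_k}\|d_k\|^2\le\Psi_k+\gamma_k.$$
Summing over $k$ proves the lemma. ∎

### B.2 Proof of the Residual Bounds (Lemma 12)

In (7), replace $\nabla f(x_k)$ by $\nabla f(x_{k+1})$ and, in the smooth case, $J_g(x_k)$ by $J_g(x_{k+1})$. This changes the expression by at most $(L_f+L\lambda_k)\|d_k\|=L_k\|d_k\|$. Removing the term $2L_kd_k$ then gives $S_k\le3L_k\|d_k\|$.

The bound on $V_k$ follows from (12), because $h$ is $1$-Lipschitz.

For $R_k$, condition (8) gives
$$\sum_jy_{k,j}|c_{k,j}|=2\langle y_k,[c_k]^+\rangle-\langle y_k,c_k\rangle\le h(c_k)+\gamma_k.$$
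By (12) and $\|y_k\|\le1$, replacing $c_k$ by $g(x_{k+1})$ on the left adds at most $\frac L2\|d_k\|^2$. Multiply by $\lambda_k$. ∎

### B.3 Proof of Bounded Multipliers (Lemma 14)

Suppose the non-decreasing sequence $\lambda_k$ tends to infinity. We show that (a), (b) and (c) all fail.

(a) We have $\sum_kh(c_k)=\infty$ and $\sum_k\gamma_k<\infty$, so $h(c_k)>2\gamma_k$ for infinitely many $k$. For these $k$, condition (8) gives
$$\|y_k\|\,h(c_k)\ge\langle y_k,c_k\rangle>\tfrac12h(c_k).$$
Hence $\|y_k\|>\frac12$, and $\{\nu_k\}$ is unbounded.

(b) Lemmas 11 and 12 do not use Assumption 4. They give
$$\sum_k(S_k/\lambda_k)^2\le18(L_f/\lambda_0+L)\Delta,\qquad L\|d_k\|^2\to0.$$
Since $\nabla f$ is bounded on $X$, there are $\xi_k\in\partial r(x_{k+1})$ and $a_{k,j}\in\partial g_j(x_{k+1})$ with
$$\xi_k/\lambda_k+\sum_jy_{k,j}a_{k,j}\to0.$$
Among the indices from (a), pass to a subsequence on which $x_{k+1}\to\bar x$, $y_k\to\bar y\ne0$, and $a_{k,j}\to\bar a_j\in\partial g_j(\bar x)$. This is possible by (F2).

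For $x\in X$ we have $\langle\xi_k,x-x_{k+1}\rangle\le r(x)-\min_Xr$. Dividing by $\lambda_k$ and taking limits gives
$$\Big\langle\sum_j\bar y_j\bar a_j,\ x-\bar x\Big\rangle\ge0\qquad\text{for all }x\in X. \tag{13}$$
Also, (8) implies $\langle y_k,[-c_k]^+\rangle\le\gamma_k\to0$, while $c_k\to g(\bar x)$ by (12). So $\bar y_j=0$ whenever $g_j(\bar x)<0$. Thus $\bar y$ satisfies (9), and EMFCQ fails at $\bar x$.

(c) If the $g_j$ are convex, (13) gives $\langle\bar y,g(x)\rangle\ge\langle\bar y,g(\bar x)\rangle\ge0$ for all $x\in X$. No $\hat x\in X$ can then satisfy $g(\hat x)<0$. ∎

### B.4 Proof of the Cost of a Step (Lemma 15)

Let $P(x,y)$ be $Q_k(x)$ with $h(G_k(x))$ replaced by $\langle y,G_k(x)\rangle$. Its minimizer in $x$ is
$$x(y)=\operatorname{prox}_{r/(2L_k)}\Big(x_k-\frac{\nabla f(x_k)+\lambda_kJ_g(x_k)^\top y}{2L_k}\Big).$$
Put $c(y)=G_k(x(y))$ and $\operatorname{gap}(y)=h(c(y))-\langle y,c(y)\rangle$. For every $y\in Y$, the pair $(x(y),y)$ satisfies (7). Since $P(x(y),y)\le P(x_k,y)\le Q_k(x_k)$, we also have
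$$Q_k(x(y))=P(x(y),y)+\lambda_k\operatorname{gap}(y)\le Q_k(x_k)+\lambda_k\operatorname{gap}(y).$$
It therefore suffices to find $y\in Y$ with $\operatorname{gap}(y)\le\gamma_k$.

Define
$$M=\max_X\|J_g\|,\qquad A=\max_X\|g\|+M\operatorname{diam}X,\qquad H=1+\frac{M^2}{2L_g}.$$
The function $D(y)=P(x(y),y)/\lambda_k$ is concave and has supergradient $c(y)$, with $\|c(y)\|\le A$. The proximal map is non-expansive, so $c(\cdot)$ is Lipschitz with constant $\lambda_kM^2/(2L_k)\le H$. Hence $D$ is differentiable and $\nabla D=c$.

Given $y\in Y$, let $y'$ maximize $\langle\cdot,c(y)\rangle$ over $Y$, and put $t=\gamma_k/(2H)\le1$. Since $\|y'-y\|^2\le2$,
$$\max_YD\ \ge\ D\big(y+t(y'-y)\big)\ \ge\ D(y)+t\operatorname{gap}(y)-Ht^2.$$
So any $y\in Y$ that maximizes $D$ to within $Ht^2=\gamma_k^2/(4H)$ has $\operatorname{gap}(y)\le2Ht=\gamma_k$.

We find such a point with the ellipsoid method, or by bisection if $m=1$. Its guarantee [12, Theorem 2.4] is as follows. Suppose a continuous convex function takes values in $[-A,A]$ on a compact convex subset of $\mathbb R^m$ that lies in a ball of radius $\varrho_1$ and contains a ball of radius $\varrho_0$. Then $N\ge2m^2\log(\varrho_1/\varrho_0)$ steps, each using at most one value and one subgradient, give a feasible point with error at most $2A(\varrho_1/\varrho_0)e^{-N/(2m^2)}$.

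Apply this to $D(0)-D$ on $Y$. The set $Y$ lies in the unit ball and contains the cube $[0,m^{-1/2}]^m$, so we may take $\varrho_1/\varrho_0=2\sqrt m$. Each query costs one proximal map and one value of $r$. Since $A$ and $H$ do not depend on $k$, the accuracy $\gamma_k^2/(4H)$ is reached after $\mathcal O(m^2\log(m(k+2)))$ queries. ∎
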